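# A Short Proof of Consistency for Global Adaptive Generative Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

The global adaptive generative adjustment (GAGA) algorithm recovers a sparse signal by learning one ridge penalty for each coefficient. Wang, Wang and Guo proved that, under an orthogonal design, its limiting output is consistent for both model selection and signal estimation. In this article, we derive both theorems from one deterministic lemma, whose key step is to evaluate the update map at a single point. The argument needs neither a formula for the limiting hyperparameters nor a study of their distribution. It also gives sharper bounds and removes the assumption on the condition number.

## 1. Introduction

Penalized likelihood is a standard approach to sparse signal recovery, with the LASSO (Tibshirani, 1996) and the adaptive LASSO (Zou, 2006) among its best-known forms. Its success depends on the tuning parameters. The GAGA algorithm of Wang, Wang and Guo (2019) assigns a tuning parameter to every coefficient and updates these parameters in turn with the signal. Their Theorems 2.1 and 2.2 give guarantees for the limit of this iteration.

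The same update appears in sparse Bayesian learning (Tipping, 2001). For an orthogonal design and growth factor $\alpha=1$, Yee and Atchadé (2015) computed its limit and analyzed a thresholded estimator one coordinate at a time. For $\alpha>1$ and the identity design, Luo et al. (2021, Theorem 1) obtained the same critical value and fixed point as Wang et al. Möderl et al. (2025) used monotonicity and the roots of a polynomial to determine the limit of a block version.

These analyses all solve for the fixed point. So does the original proof of the GAGA guarantees, which is the only proof of them that we know. The fixed point is a nonlinear function of the noise, and a further layer of probability estimates is then needed to control it.

Our proof is simpler in three ways. Firstly, a comparison at one test point replaces the computation of the fixed point. Secondly, model selection reduces directly to a Gaussian tail bound, with no tail estimates for the hyperparameters. Thirdly, the error in each strong coordinate is bounded in terms of its own noise for every outcome, so consistency needs no exceptional event for these coordinates.

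Section 2 describes the algorithm and states the two theorems. Section 3 compares the statements and proofs with the original ones, and Section 4 concludes. The complete proofs are in Appendices A to C and use no result from the works above.

## 2. Global Adaptive Generative Adjustment

This section recalls the algorithm for an orthogonal design and then gives the guarantees on its output.

### 2.1 The Linear Model and the Algorithm

Consider the model $\mathbf y=\mathbf X\boldsymbol\beta^*+\boldsymbol\varepsilon$ with $\boldsymbol\varepsilon\sim N(\mathbf 0,\mathbf I)$. The design $\mathbf X=(\mathbf x_1,\dots,\mathbf x_p)$ is column orthogonal, so $\mathbf X^T\mathbf X=\operatorname{diag}(a_1,\dots,a_p)$ with all $a_j>0$. Given a growth factor $\alpha>1$, the algorithm starts from $\lambda_j^{(1)}=0$ and repeats

$$
\hat\beta_j^{(k)}=\frac{\mathbf x_j^T\mathbf y}{a_j+\lambda_j^{(k)}},
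\qquad
\lambda_j^{(k+1)}=\frac{\alpha}{(\hat\beta_j^{(k)})^2+(a_j+\lambda_j^{(k)})^{-1}}.
\tag{1}
$$

Lemma A.1 shows that $\lambda_j^{(k)}$ has a limit $\lambda_j^\infty\in(0,\infty]$, so there is no need to pass to subsequences. With the convention $1/\infty=0$, put

$$
\lambda_j^*=\lambda_j^\infty/\alpha,
\qquad
\hat\beta_j=\frac{\mathbf x_j^T\mathbf y}{a_j+\lambda_j^*}.
$$

We call the coordinate $j$ *truncated* if

$$
\hat\beta_j^{\,2}\le a_j^{-1}-(a_j+\lambda_j^*)^{-1}.
\tag{2}
$$

The output $\hat{\boldsymbol\beta}^*$ has $\hat\beta_j^*=0$ if $j$ is truncated, and $\hat\beta_j^*=\hat\beta_j$ otherwise.

### 2.2 Guarantees on the Output

Let $\mathcal Q=\{j:\beta_j^*\ne0\}$ and $q=|\mathcal Q|$, and write

$$
\tau=\sqrt\alpha+\sqrt{\alpha-1},\qquad
\mu=\min_{j\in\mathcal Q}\sqrt{a_j}\,|\beta_j^*|,\qquad
a_{\mathcal Q}=\min_{j\in\mathcal Q}a_j,\qquad
a_{\min}=\min_j a_j.
$$

The first theorem bounds the probabilities of the two kinds of selection error.

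**Theorem 2.1.** *For a column orthogonal design,*

$$
\mathbb P(\text{every } j\in\mathcal Q^c\text{ is truncated})\ge1-(p-q)e^{-\tau^2/2}.
\tag{3}
$$

*Moreover, if $0<\eta<1$ satisfies $\eta^2\mu^2\ge 1/(\tau-1)$ and $(1-\eta)\mu\ge\tau$, then*

$$
\mathbb P(\text{no } j\in\mathcal Q\text{ is truncated})\ge1-q\,e^{-((1-\eta)\mu-\tau)^2/2}.
\tag{4}
$$

The second theorem controls the expected Euclidean error. For $0<\eta<1$, define the events

$$
E=\{(\mathbf x_j^T\mathbf y)^2<\tau^2a_j\text{ for all }j\in\mathcal Q^c\},
\qquad
F=\Big\{\max_{j\in\mathcal Q}\lambda_j^*(\beta_j^*)^2\le\eta^{-2}\Big\}.
$$

**Theorem 2.2.** *For a column orthogonal design and any $0<\eta<1$,*

$$
\mathbb E\|\hat{\boldsymbol\beta}^*-\boldsymbol\beta^*\|
\le\sqrt{\frac q{a_{\mathcal Q}}}\Big(2+\frac1{\eta^2\mu}\Big)
+(\mathbb E\|\hat{\boldsymbol\beta}\|^2)^{1/2}\,\mathbb P(E^c)^{1/2}
+\|\boldsymbol\beta^*\|\,\mathbb P(F^c).
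\tag{5}
$$

*Moreover, if $\mu\ge2\tau+2$, then*

$$
\mathbb E\|\hat{\boldsymbol\beta}^*-\boldsymbol\beta^*\|
\le4\sqrt{\frac q{a_{\mathcal Q}}}+\sqrt{\frac{2p}{a_{\min}}}\;e^{-\tau^2/8}.
\tag{6}
$$

*In particular, $\mathbb E\|\hat{\boldsymbol\beta}^*-\boldsymbol\beta^*\|\to0$ as $\alpha\to\infty$ and $a_{\mathcal Q}\to\infty$, provided that*

$$
q=o(a_{\mathcal Q}),\qquad
\log p+\log\Big(\frac p{a_{\min}}+\|\boldsymbol\beta^*\|^2\Big)=o(\alpha),\qquad
\alpha=o(\mu^2).
\tag{7}
$$

## 3. Comparison

These statements contain Theorems 2.1 and 2.2 of Wang et al. (2019) in full. The bound (3), the hypotheses of (4) and the conditions (7) are theirs. Their version of (4) subtracts an additional term $2q\,e^{-(\mu-\tau)^2/2}$. Their version of (5) has the right side

$$
\begin{aligned}
&\sqrt{\frac q{a_{\mathcal Q}}}\Big(1+\sqrt\kappa+\frac1{\eta^2\mu}\Big)
+(\mathbb E\|\hat{\boldsymbol\beta}\|^2)^{1/2}\big(2\,\mathbb P(E^c)^{1/2}+\mathbb P(F^c)^{1/2}\big)\\
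&\qquad+\|\boldsymbol\beta^*\|\big(\mathbb P(E^c)+\mathbb P(F^c)\big),
\end{aligned}
$$

where $\kappa=\max_ja_j/a_{\min}$. Since $\kappa\ge1$, this is at least the right side of (5). They also assume that $\kappa$ is bounded, which we do not need.

The original proof passes through seven auxiliary results, and the present one uses one. The table shows what replaces each stage.

| Stage | Original proof | Present proof |
|---|---|---|
| Limit of the iteration | Two derivatives, the explicit root, a contraction argument and a separate critical case | Monotonicity and one test point |
| Size of the limit | A mean value estimate of the root, then three probability bounds | Given by the same test point |
| Model selection | Splitting on $F$ and bounding both parts | A deterministic cutoff and a Gaussian tail |
| Consistency | Estimates of $\mathbb P(E^c)$, $\mathbb P(F^c)$ and the second moment of $\hat{\boldsymbol\beta}$ | A pointwise error bound in each coordinate |

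Several ingredients come from earlier work. The monotonicity of the iterates, the critical value $\tau$ and the use of $E$ and $F$ in (5) are due to Wang et al. The critical case $d=0$ of identity (9) below also appears in their appendix. Bounding a monotone iteration by a point $b$ with $f(b)\le b$ is a classical device. Yee and Atchadé (2015) compared the error of a retained coordinate with its own noise, using the closed form available at $\alpha=1$. What we add is the test point that yields (8), and the direct route from (8) to both theorems.

## 4. Conclusion

We have proved the selection and estimation guarantees of the GAGA algorithm from one lemma. When the standardized observation $t$ is below $\tau$, the penalty is infinite. When $t$ is above $\tau$, the standardized penalty is at most $1/(t^2-\tau^2)$. The rest of the proof uses only the triangle inequality and elementary Gaussian estimates. Like the original theorems, the results concern orthogonal designs with known noise variance.

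---

# Appendix

## A. A Bound on the Hyperparameter Limit

Standardize each coordinate by setting

$$
\theta_j=\sqrt{a_j}\,\beta_j^*,\qquad
g_j=\frac{\mathbf x_j^T\boldsymbol\varepsilon}{\sqrt{a_j}},\qquad
t_j=\frac{|\mathbf x_j^T\mathbf y|}{\sqrt{a_j}}=|\theta_j+g_j|,\qquad
v_j=\frac{\lambda_j^*}{a_j}.
$$

Each $g_j$ is standard normal. Put $c=\sqrt{\alpha(\alpha-1)}$, so that $\tau^2=2\alpha-1+2c$.

**Lemma A.1.** *The sequence $\lambda_j^{(k)}$ is increasing in $k$. If $t_j<\tau$, then $v_j=\infty$. If $t_j\ge\tau$, then*

$$
v_j\le\frac1{t_j^2-\tau^2+c}.
\tag{8}
$$

*Proof.* Let $u_k=\lambda_j^{(k)}/(\alpha a_j)$. By (1), $u_1=0$ and $u_{k+1}=f(u_k)$, where

$$
f(u)=\Big(\frac{t_j^2}{(1+\alpha u)^2}+\frac1{1+\alpha u}\Big)^{-1}.
$$

This function is positive, continuous and increasing on $[0,\infty)$. Hence $u_2>u_1$, and by induction $u_k$ increases. Its limit $v_j$ is either infinite or a fixed point of $f$. With $d=t_j^2-\tau^2$, we have

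$$
(1+\alpha u+t_j^2)\big(f(u)-u\big)
=1+(2\alpha-1-t_j^2)u+c^2u^2
=(1-cu)^2-du.
\tag{9}
$$

If $d<0$, the right side is positive for all $u\ge0$. There is then no fixed point, so $v_j=\infty$.

If $d\ge0$, take $b=1/(d+c)$. Then $1-cb=db\in[0,1]$, so at $u=b$ the right side of (9) equals $(db)^2-db\le0$. Thus $f(b)\le b$, and $f$ maps $[0,b]$ into itself. Every $u_k$ is therefore at most $b$, which gives (8). ∎

## B. Proof of Theorem 2.1

*Proof.* The standard normal density satisfies $\phi(x+s)\le e^{-x^2/2}\phi(s)$ for $x,s\ge0$. Integrating over $s\ge0$ gives

$$
\mathbb P(|g_j|\ge x)\le e^{-x^2/2}\qquad(x\ge0).
\tag{10}
$$

For $j\in\mathcal Q^c$ we have $t_j=|g_j|$. If $|g_j|<\tau$, then Lemma A.1 gives $\hat\beta_j=0$, so $j$ is truncated. Now (3) follows from (10) and a union bound.

For finite $v_j$, the test (2) is equivalent to $t_j^2\le v_j(1+v_j)$. Hence $j$ is not truncated when $t_j^2\ge\tau^2+1$, because then $v_j\le1$ by (8), while $t_j^2>2$.

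The first hypothesis of (4) gives $\eta^2\mu^2\ge1/(\tau-1)>1/\tau^2$, so $\tau\eta\mu>1$. If $j\in\mathcal Q$ and $|g_j|\le(1-\eta)\mu-\tau$, then

$$
t_j\ge\mu-|g_j|\ge\tau+\eta\mu.
$$

Squaring gives $t_j^2>\tau^2+1$, so $j$ is not truncated. Since $(1-\eta)\mu-\tau\ge0$, inequality (10) and a union bound give (4). ∎

## C. Proof of Theorem 2.2

*Proof.* Let $s_j=1-(1+v_j)^{-1}$, so that $0\le s_j\le\min(1,v_j)$. The error before truncation can be written in two ways:

$$
\sqrt{a_j}\,(\hat\beta_j-\beta_j^*)=(1-s_j)g_j-s_j\theta_j=g_j-s_j(\theta_j+g_j).
$$

By (2), truncation changes $\sqrt{a_j}\,\hat\beta_j$ by at most $1$. Therefore

$$
\sqrt{a_j}\,|\hat\beta_j^*-\beta_j^*|\le1+|g_j|+s_j\min(|\theta_j|,t_j).
\tag{11}
$$

We obtain (5) from the first entry of the minimum and (6) from the second. Both cases use Jensen's inequality in the form $\mathbb E\big[(\sum_{j\in\mathcal Q}g_j^2)^{1/2}\big]\le\sqrt q$.

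**The bound (5).** Let $j\in\mathcal Q$. On $F$ we have $v_j\theta_j^2=\lambda_j^*(\beta_j^*)^2\le\eta^{-2}$, so $s_j|\theta_j|\le1/(\eta^2\mu)$. On $F^c$ we use $s_j\le1$. Then (11) gives

$$
|\hat\beta_j^*-\beta_j^*|\le\frac1{\sqrt{a_{\mathcal Q}}}\Big(1+|g_j|+\frac1{\eta^2\mu}\Big)+|\beta_j^*|\,I_{F^c}.
$$

For $j\in\mathcal Q^c$, Lemma A.1 gives $\hat\beta_j=0$ on $E$, so $|\hat\beta_j^*-\beta_j^*|\le|\hat\beta_j|\,I_{E^c}$. Taking norms and then expectations, we get

$$
\mathbb E\|\hat{\boldsymbol\beta}^*-\boldsymbol\beta^*\|
\le\sqrt{\frac q{a_{\mathcal Q}}}\Big(2+\frac1{\eta^2\mu}\Big)
+\|\boldsymbol\beta^*\|\,\mathbb P(F^c)
+\mathbb E\big[\|\hat{\boldsymbol\beta}\|\,I_{E^c}\big].
$$

The Cauchy–Schwarz inequality applied to the last term gives (5).

**The bound (6).** Suppose that $\mu\ge2\tau+2$, and let $j\in\mathcal Q$.

- If $t_j\ge\tau+1$, then $t_j^2-\tau^2\ge t_j$, so $s_jt_j\le v_jt_j\le1$ by (8).
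- If $t_j<\tau+1$, then $|g_j|\ge\mu-t_j>t_j$, so $s_jt_j\le|g_j|$.

In both cases (11) gives

$$
\sqrt{a_j}\,|\hat\beta_j^*-\beta_j^*|\le2(1+|g_j|).
$$

The expected norm of the error on $\mathcal Q$ is thus at most $4\sqrt{q/a_{\mathcal Q}}$.

For $j\in\mathcal Q^c$, Lemma A.1 gives $\sqrt{a_j}\,|\hat\beta_j^*|\le|g_j|\,I_{\{|g_j|\ge\tau\}}$. By the Cauchy–Schwarz inequality, $\mathbb Eg_j^4=3$ and (10),

$$
a_j\,\mathbb E\big[(\hat\beta_j^*)^2\big]\le\sqrt3\,e^{-\tau^2/4}\le2e^{-\tau^2/4}.
$$

Summing over $j$ and applying Jensen's inequality bounds the expected norm of the error on $\mathcal Q^c$ by $\sqrt{2p/a_{\min}}\,e^{-\tau^2/8}$. This proves (6).

**The limit.** Assume (7), and note that $\alpha\le\tau^2\le4\alpha$. The third condition gives $\mu\ge2\tau+2$ eventually, so (6) applies. The first condition sends the first term of (6) to zero. Since $\log p\ge0$, the second condition gives $p/a_{\min}\le e^{o(\alpha)}$. The second term of (6) is therefore at most $\sqrt2\,e^{-\alpha/8+o(\alpha)}$, which also tends to zero. ∎
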